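\documentclass[11pt]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\nat}{{\mathbb N}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\dep}{{\rm dep}}

\begin{document}
\title{Counting mutually independent strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Let $C$ and $K$ denote plain and prefix Kolmogorov complexity. Zimand calls a tuple $(x_1,\ldots,x_t)$ mutually $\alpha$-independent when its concatenation, in every order, has plain complexity at least $C(x_1)+\ldots+C(x_t)-\alpha$. Let $M(n,\alpha)$ be the largest size of such a tuple of $n$-bit strings. He proved that $M(n,\alpha)\leq \poly(n)2^\alpha$ for $\alpha>7\log n+6$, and asked how tight this is. We answer the question. For all sufficiently large $n$:
\begin{itemize}
\item $M(n,\alpha)\leq 3n+\alpha$ for every $\alpha\geq 0$.
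\item Let $d(n)=\lfloor\log n\rfloor-K(n\mid\lfloor\log n\rfloor)$ be the randomness deficiency of the length, and let $a=\alpha+\log n$. For every $\alpha\geq0$,
\[
M(n,\alpha)=\Theta\Big(2^{d(n)}+\frac{a}{\min\{C(n),\,\log(2+a2^{-d(n)})\}}\Big).
\]
We also give a formula with additive error $O(\log(n+\alpha))$.
\item $M(n,0)=\Theta(n)$ when $n$ is a power of two, whereas $M(n,0)=(1+o(1))\log n/\log\log n$ on a set of lengths of density one.
\item If independence is required of all subsets of at most $k$ strings, the largest set has size $\Theta(2^{d(n)+\alpha/(k-1)})$, provided $k\geq\log n$, $\alpha\geq2\log n$, and $k\leq 2^{d(n)+\alpha/(k-1)}\leq 2^{n/4}$.
\end{itemize}
\end{abstract}

\section{Introduction}

Mutual independence is usually much scarcer than pairwise independence. From $n$ fair coin tosses one can form $2^n-1$ unbiased bits that are pairwise independent, but only $n$ that are mutually independent. This paper establishes an exponential gap of the same kind in algorithmic information theory, and finds how many strings of a given length can be mutually independent.

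The setting is that of Zimand~\cite{zim}. Strings $x_1,\ldots,x_t$ are pairwise $\alpha$-independent when knowing one of them lowers the complexity of any other by at most $\alpha$. They are mutually $\alpha$-independent when
\[
C(x_{\pi(1)}\ldots x_{\pi(t)})\geq C(x_1)+\ldots+C(x_t)-\alpha
\]
holds for all permutations $\pi$. For $n$-bit strings, Zimand proved the bound $t\leq\poly(n)2^\alpha$ for both notions (assuming $\alpha>7\log n+6$ for the second). For pairwise independence he matched it within a polynomial factor when $\alpha\leq n$. The tightness of the bound for mutual independence is the open problem posed in~\cite[Section 6]{zim}. We are not aware of any later improvement.

Let $M(n,\alpha)$ be the largest size of a mutually $\alpha$-independent tuple of $n$-bit strings. We show that $M(n,\alpha)\leq 3n+\alpha$ for large $n$, so the exponential bound can be replaced by a linear one. Most of the work goes into finding where the improvement stops. The answer depends on two quantities,
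\[
Z_n=\sum_{x\in\zo^n}2^{-C(x)}\qquad\mbox{and}\qquad \mu_n=\min_{x\in\zo^n}C(x).
\]
We call $Z_n$ the \emph{weight} of the length $n$. For real $a\geq0$ let
\begin{equation}\label{e:F}
F_n(a)=\min_{1\leq s\leq\mu_n}\frac{a+2^sZ_n\log e}{s},
\end{equation}
where $s$ is real. Our main result, Theorem~\ref{t:main}, says that for all large $n$ and all $\alpha$,
\[
M(n,\alpha)=F_n(\alpha+\log n)\pm O(\log(n+\alpha))
\quad\mbox{and}\quad
M(n,\alpha)=\Theta(F_n(\alpha+\log n)).
\]
The ratio of $M(n,\alpha)$ to $F_n(\alpha+\log n)$ tends to $1$, except possibly in the window where $Z_n=\Theta(\log n)$ and $\alpha=O(\log n)$.

The weight is $\Theta(2^{d(n)})$, where $d(n)$ is the randomness deficiency of the number $n$. As a result $M(n,\alpha)$ oscillates widely with $n$. When $n$ is a power of two, there are $\Omega(n)$ strings that are mutually $0$-independent. On a set of lengths of density one we have instead, uniformly in $\alpha$,
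\[
M(n,\alpha)=(1+o(1))\,\frac{\alpha+\log n}{\log\min\{\alpha+\log n,\;n\}},
\]
whatever the universal machine.

We also describe the passage from exponential to linear size. If every at most $k$ members of a set must be mutually $\alpha$-independent, then the largest set has size $2^{d(n)+\alpha/(k-1)}$, within a factor $O(n^{O(1/k)})$. This holds when $\alpha\geq 2\log n$ and the stated size lies between $k$ and $2^{n/4}$. For $k\geq\log n$ the factor is a constant.

The proofs balance two well-known effects. Sorting $t$ distinct strings saves about $\log t!$ bits. In the other direction, plain programs are not self-delimiting, so a concatenation can be more complex than its parts taken together (see~\cite{li-vit}, and~\cite{bau-she} for an exact formula for pairs). We show that the second effect is worth $\log Z_n$ bits per string, so the two cancel near $t=eZ_n$. The calculation is done by summing $2^{-C(x_1)-\ldots-C(x_t)}$ over all multisets, and it has a logarithmic error. For a typical $n$ and small $\alpha$ that error exceeds the answer, and a further construction is needed. There we arrange that the complexity of each string reveals $n$, while the sum of the complexities is close to a round number that says almost nothing about $n$. Each string then gets its length for free, but the concatenation has to pay about $\log n$ bits for it.

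Apart from~\cite{zim}, the closest work is that of Chang, Lyuu, Ti and Shen~\cite{clts}. They bound the size of sets in which every $k$ strings are independent, using a notion designed for strings of high complexity. For fixed $k$ our bounds are of the same kind as those in~\cite{clts,zim}, and we claim no novelty for that case. The contribution of Section~\ref{s:kwise} is the factor $2^{d(n)}$, which appears when all complexities are allowed, together with constant-factor precision for growing $k$.

\section{Preliminaries}

Logarithms are in base $2$, and $\nat$ contains $0$. We fix optimal machines for plain complexity $C$ and for conditional prefix complexity $K$. All constants, explicit or implicit, depend only on these machines. The length $n$ is assumed to exceed such a constant, and $o(1)$ refers to $n\to\infty$. When $n$ is understood we write $Z$, $\mu$ and $F$ for $Z_n$, $\mu_n$ and $F_n$. We put $w(x)=2^{-C(x)}$.

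We use the following standard facts~\cite{li-vit,dow-hir}.
\begin{itemize}
\item[(P1)] At most $2^j$ strings have $C(x)=j$. We have $C(x)\leq K(x)+O(1)$ and $K(x\mid z)\leq K(y\mid z)+K(x\mid y)+O(1)$. For an integer $b$, $K(b)\leq\log(|b|+2)+2\log\log(|b|+4)+O(1)$.
\item[(P2)] (Coding Theorem.) Let $P(x\mid y)\geq0$ be lower semicomputable. Then $K(x\mid y)\leq-\log P(x\mid y)+O(1)$ for all $x$ and all those $y$ for which $\sum_xP(x\mid y)\leq1$.
\item[(P3)] (Levin's formula.) $C(x)=K(x\mid C(x))+O(1)$.
\end{itemize}
In (P2) one usually assumes that the sum is at most $1$ for every $y$. The form above follows by stopping the approximation of $P(\cdot\mid y)$ before its sum exceeds $1$. The constant depends on $P$, but we only use a few fixed functions $P$.

A string determines its length, and $n$ determines $0^n$. Hence $\mu_n=C(n)+O(1)$. In particular $\mu_n\to\infty$ and $\mu_n\leq\log n+O(1)$.

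\begin{definition}
The dependency of a tuple of strings is
\[
\dep(x_1,\ldots,x_t)=C(x_1)+\ldots+C(x_t)-\min_\pi C(x_{\pi(1)}\ldots x_{\pi(t)}),
\]
where $\pi$ ranges over all permutations. For $\alpha\in\nat$, the tuple is mutually $\alpha$-independent if its dependency is at most $\alpha$.
\end{definition}

\begin{definition}
$D(n,t)$ is the least dependency of a tuple in $(\zo^n)^t$, and $M(n,\alpha)=\sup\{t\geq1\mid D(n,t)\leq\alpha\}$.
\end{definition}

As in~\cite{zim}, a tuple may contain repetitions. Distinct strings are treated in Section~\ref{s:kwise}. The dependency can be negative. Since $D(n,1)=0$, we always have $M(n,\alpha)\geq1$.

Let $N(n,j)$ be the number of $n$-bit strings $x$ with $C(x)\leq j$. The next lemma is standard. Part (b) is a form of Chaitin's counting theorem (see~\cite{dow-hir}).

\begin{lemma}\label{l:count}
For all $i,j\in\nat$,
\begin{itemize}
\item[(a)] $N(n,j)=O(2^{j-K(n\mid j)})$,
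\item[(b)] $N(n,\mu_n+i)=O((i+1)^22^i)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply (P2) to $P(n\mid j)=N(n,j)2^{-j-1}$. For (b), use (P3), (P1) and $\mu_n=C(n)+O(1)$ to get
\[
\mu_n\leq K(n\mid C(n))+O(1)\leq K(n\mid\mu_n+i)+2\log(i+1)+O(1),
\]
and substitute this in (a).~\qed
\end{proof}

\section{Strings of a given length}

In this section we estimate the weight $Z_n$, and exhibit explicit strings that carry a constant fraction of it. Let $\ell=\lfloor\log n\rfloor$ and
\[
d(n)=\ell-K(n\mid\ell).
\]
Then $-O(1)\leq d(n)\leq\ell$, and $d(n)=\ell-O(1)$ when $n$ is a power of two.

For each $j$, the strings of complexity $j$ have total weight at most $1$. Any $2^L$ strings of complexity at least $L$ also have total weight at most $1$. So every set of at most $2^L$ strings has weight at most $L+1$. In particular,
\begin{equation}\label{e:Z}
Z_n\leq n+1\qquad\mbox{and}\qquad\sum_{2^\ell\leq n'<2^{\ell+1}}Z_{n'}\leq2^{\ell+1}+1 .
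\end{equation}

For a lower bound we use padded strings. For $0\leq j<n$ let
\[
X_j=\{u10^{n-j-1}\mid u\in\zo^j\}.
\]
These are disjoint subsets of $\zo^n$, and $|X_j|=2^j$. If $n$ can be recovered from $j$, then $u$ alone describes $u10^{n-j-1}$. The next lemma provides many such $j$.

\begin{lemma}\label{l:J}
There is a nonempty interval of integers $J\subseteq[2^{\ell-1},2^\ell)$, of size $m\geq2^{d(n)-1}$, such that a fixed algorithm computes $n$ from any $j\in J$ and $O(1)$ additional bits. Consequently, for some constant $c_1$, we have $C(x)\leq j+c_1$ for all $j\in J$ and $x\in X_j$.
\end{lemma}
\begin{proof}
Let $p$ be a shortest prefix program for $n$ given $\ell$. Its length is $\ell-d(n)\leq\ell+O(1)$. An integer $j\in[2^{\ell-1},2^\ell)$ has binary expansion $1q$ with $|q|=\ell-1$. Let $J$ consist of those $j$ for which one of $p$, $q$ is a prefix of the other. This is an interval of size $\max\{1,2^{d(n)-1}\}$.

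From $j\in J$ we obtain $\ell$ and $q$. If $p$ is longer than $q$, the additional bits complete $q$ to $p$. In both cases we now have a string that begins with $p$. Run the prefix machine, with condition $\ell$, on all prefixes of this string in parallel. Only $p$ halts, and its output is $n$.~\qed
\end{proof}

The notation $\ell$, $J$, $m$ and $c_1$ is kept for the rest of the paper.

\begin{theorem}\label{t:weight}
$Z_n=\Theta(2^{d(n)})=\Theta(m)$. In particular $Z_n=\Omega(1)$.
\end{theorem}
\begin{proof}
Each $X_j$ with $j\in J$ has weight at least $2^{-c_1}$, so $Z_n\geq2^{-c_1}m\geq2^{d(n)-1-c_1}$. Conversely, let $P(n\mid\ell)=Z_n2^{-\ell-2}$ for $2^\ell\leq n<2^{\ell+1}$, and let $P$ be $0$ elsewhere. This function is lower semicomputable. By~(\ref{e:Z}) and (P2), $K(n\mid\ell)\leq\ell-\log Z_n+O(1)$, that is, $Z_n=O(2^{d(n)})$.~\qed
\end{proof}

Thus a length of small weight is nearly random. By (P1) and (P3), $K(n\mid\ell)\leq C(n)+O(\log\log n)$. So if $Z_n\leq\log^2n$, then
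\begin{equation}\label{e:light}
K(n\mid\ell)\geq\log n-O(\log\log n)\qquad\mbox{and}\qquad\mu_n\geq\log n-O(\log\log n).
\end{equation}

\section{Tuples of least dependency}

We now estimate $D(n,t)$. The dependency of a tuple depends only on the multiset of its entries, so we sum over multisets. Let
\[
h_t=\sum_{x_1\leq\ldots\leq x_t}w(x_1)\cdots w(x_t),
\]
where the $x_i$ range over $\zo^n$, ordered lexicographically.

\begin{lemma}\label{l:Dh}
For every $t\geq1$,
\[
-\log h_t-\log n-O(\log t+\log\log n)\;\leq\;D(n,t)\;\leq\;-\log h_t+\log(tn+1).
\]
Moreover $|D(n,t)|=O(t\log n)$.
\end{lemma}
\begin{proof}
Since $2^{-\mu t}\leq h_t\leq Z^t$, we have $|\log h_t|=O(t\log n)$. So the last assertion follows from the two inequalities.

For each multiset $\{x_1,\ldots,x_t\}$ choose a concatenation $z$ of least complexity. Then $C(z)\leq\sum_iC(x_i)-D(n,t)$, which means that $w(z)\geq2^{D(n,t)}\prod_iw(x_i)$. Different multisets give different strings $z$ of length $tn$. Summing, and using~(\ref{e:Z}),
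\[
2^{D(n,t)}h_t\leq Z_{tn}\leq tn+1 .
\]
This is the upper bound.

For the lower bound, and for an integer $b$, let $P(z\mid n,t,b)=2^{-b}\prod_iw(x_i)$ if $z=x_1\ldots x_t$ with $n$-bit blocks $x_1\leq\ldots\leq x_t$. Let $P$ be $0$ otherwise. This function is lower semicomputable, and for $b=\lceil\log h_t\rceil$ its sum over $z$ is at most $1$. By (P1) and (P2), every sorted concatenation $z$ satisfies
\[
C(z)\leq\sum_iC(x_i)+b+K(n,t,b)+O(1).
\]
Finally, $K(n,t,b)\leq\log n+O(\log t+\log\log n)$, because $|b|=O(t\log n)$.~\qed
\end{proof}

For moderate $t$ the sum $h_t$ is close to $Z^t/t!$. For large $t$ it is dominated by multisets that repeat the simplest strings many times. The same phenomenon is known as condensation in the theory of the ideal Bose gas, and we use the generating function familiar from that theory. Let $\tau=2^\mu Z$, so that $\tau\geq1$. For real $t>0$ define
\begin{equation}\label{e:G}
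G(t)=\max_{s\leq\mu}\,(ts-2^sZ\log e)=
\begin{cases}
t\log\dfrac{t}{eZ}&\mbox{if }t\leq\tau,\\[2mm]
t\mu-\tau\log e&\mbox{if }t\geq\tau.
\end{cases}
\end{equation}
The maximum is attained at $s=\min\{\log(t/Z),\mu\}$, and this value of $s$ is also the derivative $G'(t)$.

\begin{lemma}\label{l:hG}
For every integer $t\geq1$, $-\log h_t=G(t)\pm O(\log(t+1))$.
\end{lemma}
\begin{proof}
Let $s\leq\mu$ attain the maximum in~(\ref{e:G}). Put $\lambda=2^st/(t+1)$ and $y_x=\lambda w(x)$. Then $y_x\leq t/(t+1)$ for all $x\in\zo^n$. Expanding geometric series gives
\[
\lambda^th_t\leq\prod_{x\in\zo^n}\frac1{1-y_x}.
\]
By Lemma~\ref{l:count}(b), only $O(1)$ of these strings have complexity $\mu$, and each contributes a factor of at most $t+1$. Every other string has $y_x\leq1/2$, and contributes at most $\exp(y_x+y_x^2)$. We have $\sum_xy_x\leq2^sZ$ and, again by Lemma~\ref{l:count}(b),
\[
\sum_xy_x^2\leq\sum_{i\geq0}N(n,\mu+i)4^{-i}=O(1).
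\]
Since $\lambda^t\geq2^{st}/e$, it follows that $\log h_t\leq-G(t)+O(\log(t+1))$.

In the other direction, a multiset of size $r\geq1$ has at most $r!$ orderings, so
\[
h_r\geq\frac{Z^r}{r!}\geq\frac1{e\sqrt r}\Big(\frac{eZ}r\Big)^r .
\]
If $t\leq\tau$, take $r=t$. If $t>\tau$, take $r=\lfloor\tau\rfloor$, so that $Z/r\geq2^{-\mu}$. Adding $t-r$ copies of a fixed string of complexity $\mu$ to each multiset of size $r$ shows that
\[
h_t\geq2^{-\mu(t-r)}h_r\geq2^{-\mu t}e^{\tau-2}/\sqrt t .
\]
In both cases $\log h_t\geq-G(t)-O(\log(t+1))$.~\qed
\end{proof}

The two lemmas together give the least dependency with logarithmic precision.

\begin{theorem}\label{t:D}
For every sufficiently large $n$ and every $t\geq1$,
\[
G(t)-\log n-O(\log t+\log\log n)\;\leq\;D(n,t)\;\leq\;G(t)+O(\log(tn)).
\]
\end{theorem}

The term $\log n$ on the left is the cost of describing the length. The next theorem shows that, when the weight is small, there are tuples for which this cost has to be paid. This is the construction outlined in the Introduction.

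\begin{theorem}\label{t:hide}
There is a constant $c_2>0$ such that, for every sufficiently large $n$ with $Z_n\leq\log^2n$ and every $t\geq2$,
\[
D(n,t)\leq t\Big(\log\frac t{eZ_n}+c_2\Big)-\log n+c_2\log\log n .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{t:weight}, $m=O(\log^2n)$. Let $j_0=\min J$. Choose the integer $j_1\in[2^{\ell-1},2^\ell)$ for which
\[
L=j_1+(t-1)j_0
\]
is divisible by $2^{\ell-1}$. Write $L=r2^{\ell-1}$, where $r<2t$. The number $j_1$ determines $\ell$. Together with $r$ and $t$ it determines $j_0$, and by Lemma~\ref{l:J} another $O(1)$ bits then determine $n$. So $u10^{n-j_1-1}$ is described by a self-delimiting code of $O(\log t)$ bits followed by $u$. Hence $C(x)\leq j_1+O(\log t)$ for all $x\in X_{j_1}$.

There are $m^{t-1}$ sequences $(j_2,\ldots,j_t)\in J^{t-1}$, and for each of them $j_1+\ldots+j_t$ lies in $[L,L+tm)$. Fix a value $S$ that is taken by at least $m^{t-2}/t$ sequences. Consider all tuples in $X_{j_1}\times\ldots\times X_{j_t}$, for all these sequences. There are at least $2^Sm^{t-2}/t$ such tuples, and each multiset arises from at most $t!$ of them.

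For some integer constant $c$, each of these tuples has $\sum_iC(x_i)\leq S+ct$. Therefore one of its concatenations has complexity at most
\[
Q=S+ct-D(n,t).
\]
It follows that $Q\geq0$ and
\begin{equation}\label{e:many}
N(tn,Q)\geq\frac{2^Sm^{t-2}}{t\cdot t!}.
\end{equation}

Next we show that $Q$ contains little information about $n$. By Lemma~\ref{l:Dh}, $|Q-L|=O(t\log^2n)$. Given $\ell$, the number $Q$ is determined by $r$ and $Q-L$, so $K(Q\mid\ell)=O(\log t+\log\log n)$. Also
\[
K(n\mid\ell)\leq K(Q\mid\ell)+K(tn\mid Q)+K(t)+O(1).
\]
By~(\ref{e:light}), this gives $K(tn\mid Q)\geq\log n-O(\log t+\log\log n)$. Lemma~\ref{l:count}(a), applied to the length $tn$, now yields
\[
\log N(tn,Q)\leq S+ct-D(n,t)-\log n+O(\log t+\log\log n).
\]
Comparing with~(\ref{e:many}), and using $\log m=O(\log\log n)$, we obtain
\[
D(n,t)\leq\log t!-t\log m+ct-\log n+O(\log t+\log\log n).
\]
The theorem follows, because $t!\leq t^t$ and $m=\Theta(Z)$.~\qed
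\end{proof}

\section{Mutually independent strings}

To find $M(n,\alpha)$ we invert the estimates for $D(n,t)$. The function $F$ from~(\ref{e:F}) is the inverse of $G$ on the range where $G\geq0$. The next lemma lists the properties that we need. Its proof is elementary calculus and is given in the appendix.

\begin{lemma}\label{l:F}
Let $a,b\geq0$ and $t>0$ be real.
\begin{itemize}
\item[(a)] $G(t)\leq a$ if and only if $t\leq F(a)$. Also $G(F(a))=a$.
\item[(b)] $F(0)=eZ$, and $F(a)\leq F(a+b)\leq F(a)+b\ln2$.
\item[(c)] $F(a)=\Theta\big(Z+a/\min\{\mu,\log(2+a/Z)\}\big)$.
\item[(d)] Uniformly for $a\geq\log n$, we have $F(a)\geq(1-o(1))\,a/\min\{\mu,\log a\}$. If in addition $Z\leq\log\log n$, then $F(a)=(1+o(1))\,a/\min\{\mu,\log a\}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{t:main}
Let $n$ be sufficiently large and let $\alpha\in\nat$. Put $a=\alpha+\log n$ and $T=F_n(a)$. Then:
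\begin{itemize}
\item[(a)] $T-O(\log(n+\alpha))\leq M(n,\alpha)\leq T+O(\log T)$.
\item[(b)] $\displaystyle M(n,\alpha)=\Theta(T)=\Theta\Big(2^{d(n)}+\frac a{\min\{C(n),\,\log(2+a2^{-d(n)})\}}\Big)$.
\item[(c)] $M(n,\alpha)/T\to1$ along every sequence of pairs $(n,\alpha)$ on which both $n$ and $a/Z_n+Z_n/\log n$ tend to infinity.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:F}(b) and (d),
\begin{equation}\label{e:T}
eZ\leq T\leq eZ+a\ln2\qquad\mbox{and}\qquad T\geq(1-o(1))\frac a{\log a}.
\end{equation}
In particular $T\to\infty$, $\log\log n=O(\log T)$, and $T=O(n+\alpha)$.

(a) Suppose $D(n,t)\leq\alpha$. By Theorem~\ref{t:D}, $G(t)\leq a+O(\log t+\log\log n)$. By Lemma~\ref{l:F}(a) and (b), $t\leq T+O(\log t+\log T)$. This implies $t\leq T+O(\log T)$.

For the lower bound, Theorem~\ref{t:D} gives a constant $c>0$ such that $D(n,t)\leq G(t)+c\log(n+\alpha)$ for $1\leq t\leq T$. Let $E=\log n+c\log(n+\alpha)$ and $t=\lfloor T-E\rfloor$. Suppose first that $t\geq2Z$. Then $G'\geq1$ on $[t,T]$, so $G(t)\leq G(T)-E=a-E$. Hence $D(n,t)\leq\alpha$, as required. If $t<2Z$, then $T-E-1<2Z\leq2T/e$. In that case $T=O(E)$, and the bound is trivial.

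(b) and (c). The second equality in (b) follows from Lemma~\ref{l:F}(c), Theorem~\ref{t:weight} and $\mu=C(n)+O(1)$. Part (a) gives $M(n,\alpha)\leq(1+o(1))T$. It remains to prove the lower bounds, and we distinguish two cases.

\emph{Case 1: $\alpha>\log^2n$ or $Z>\log^2n$.} By~(\ref{e:T}), both $\log n$ and $\log a$ are $o(T)$. Since $\log(n+\alpha)\leq\log n+\log a$, part (a) gives $M(n,\alpha)\geq(1-o(1))T$. This proves both (b) and (c) in Case 1.

\emph{Case 2: $\alpha\leq\log^2n$ and $Z\leq\log^2n$.} Here $T=O(\log^2n)$, while $\tau\geq n^{1-o(1)}$ by~(\ref{e:light}). So $T\leq\tau$, and the equation $G(T)=a$ reads
\[
Ty=a,\qquad\mbox{where }y=\log\frac T{eZ}>0 .
\]
Consider the integers
\[
t_1=\Big\lfloor\frac{a-c_2\log\log n}{y+c_2}\Big\rfloor\qquad\mbox{and}\qquad t_2=\lfloor2^{-c_2}eZ\rfloor .
\]
We have $t_1\leq a/y=T$. So if $t_1\geq2$, Theorem~\ref{t:hide} gives
\[
D(n,t_1)\leq t_1(y+c_2)-\log n+c_2\log\log n\leq\alpha .
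\]
If $t_2\geq2$, the same theorem gives $D(n,t_2)\leq-\log n+c_2\log\log n\leq0$. Since $M(n,\alpha)\geq1$, we always have $M(n,\alpha)\geq\max\{t_1,t_2\}$. Therefore
\begin{equation}\label{e:two}
M(n,\alpha)\geq\max\Big\{(1-o(1))\frac y{y+c_2},\;2^{-c_2-y}\Big\}\cdot T-1 .
\end{equation}
Using the first term when $y\geq1$ and the second when $y<1$, we get $M(n,\alpha)=\Omega(T)$. This proves (b).

For (c), split the sequence according to which of $a/Z$ and $Z/\log n$ is larger. If $a/Z\to\infty$, then $y\to\infty$, because $y2^y=a/(eZ)$. Then~(\ref{e:two}) gives $M(n,\alpha)\geq(1-o(1))T$. If $Z/\log n\to\infty$, then $\log(n+\alpha)=O(\log n)=o(T)$, and part (a) gives the same conclusion.~\qed
\end{proof}

We spell out the extreme cases.

\begin{corollary}\label{c:main}
For sufficiently large $n$ the following hold.
\begin{itemize}
\item[(a)] For all $\alpha\in\nat$, $M(n,\alpha)\leq en+\alpha\ln2+O(\log(n+\alpha))\leq3n+\alpha$.
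\item[(b)] $M(n,0)=eZ_n\pm O(\log n)$. If $n$ is a power of two, then $M(n,\alpha)=\Theta(n)$ for $0\leq\alpha\leq n$.
\item[(c)] $M(n,0)\geq(1-o(1))\log n/\log\log n$.
\item[(d)] The set of $n$ with $Z_n\leq\log\log n$ has density one. On this set, uniformly in $\alpha\in\nat$,
\[
M(n,\alpha)=(1+o(1))\,\frac{\alpha+\log n}{\log\min\{\alpha+\log n,\;n\}} .
\]
\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{t:main}(a), (\ref{e:T}) and~(\ref{e:Z}). For (b) we also use that $Z_n=\Theta(n)$ when $n$ is a power of two.

For (c), if $Z\leq\log n/\sqrt{\log\log n}$, use Theorem~\ref{t:main}(c) and~(\ref{e:T}). Otherwise Theorem~\ref{t:main}(b) gives the larger bound $M(n,0)=\Omega(Z)$.

For (d), by~(\ref{e:Z}) only $O(2^\ell/\log\ell)$ numbers $n\in[2^\ell,2^{\ell+1})$ have $Z_n>\log\log n$. For the other numbers, $a/Z_n\geq\log n/\log\log n$, and $\mu_n=(1+o(1))\log n$ by~(\ref{e:light}). Now apply Theorem~\ref{t:main}(c) and Lemma~\ref{l:F}(d).~\qed
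\end{proof}

\section{$k$-wise independent strings}\label{s:kwise}

The definition of mutual independence allows repetitions and places no condition on subtuples. We now consider sets of distinct strings, and impose the condition on all subsets up to a given size. The weight $Z_n$ again determines the scale of the answer.

\begin{definition}
Let $k\geq2$. A set of strings is $k$-wise $\alpha$-independent if every tuple of at most $k$ distinct members is mutually $\alpha$-independent. $M_k(n,\alpha)$ is the largest size of such a subset of $\zo^n$.
\end{definition}

For the upper bound, we represent each string $x$ by an interval of length $w(x)$ inside a segment of length $2Z$. Among many strings, some $k$ have their intervals close together, and these have a short joint description.

\begin{theorem}\label{t:kupper}
There is a constant $c_3\geq1$ such that, for sufficiently large $n$ and $2\leq k\leq t$, every set of $t$ strings of length $n$ contains distinct strings $x_1,\ldots,x_k$ with
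\[
\dep(x_1,\ldots,x_k)\geq(k-1)\log\frac t{c_3Z_n}-c_3\log n .
\]
\end{theorem}
\begin{proof}
Given $n$, enumerate without repetition all pairs $(x,j)$ with $x\in\zo^n$ and $j\geq C(x)$. Assign to them consecutive half-open real intervals $I(x,j)$ of length $2^{-j}$, starting at $0$. The total length is $2Z$.

List the intervals $I(x,C(x))$ of the $t$ given strings from left to right. From this list form $\lfloor t/k\rfloor\geq t/(2k)$ disjoint groups of $k$ consecutive entries. The convex hulls of the groups are disjoint, so one hull has length at most $4kZ/t$. Let $x_1,\ldots,x_k$ be the strings of that group, from left to right. Let $b$ be the least integer with $2^b\geq4kZ/t$. Since $k\leq t\leq2^n$, we have $|b|=O(n)$.

Call a box $I(y_1,j_1)\times\ldots\times I(y_k,j_k)$ \emph{admissible} if its factors are distinct, occur from left to right, and have a convex hull of length at most $2^b$. Admissible boxes are pairwise disjoint and can be enumerated given $n,k,b$. They all lie in the region
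\[
\{u\in{\mathbb R}^k\mid0\leq u_1\leq2(n+1),\ \ u_1\leq u_2\leq\ldots\leq u_k\leq u_1+2^b\}.
\]
Using $(k-1)!\geq((k-1)/e)^{k-1}$ and $k\leq2(k-1)$, the volume of this region is
\[
V=2(n+1)\frac{2^{b(k-1)}}{(k-1)!}\leq2(n+1)\Big(\frac{16eZ}t\Big)^{k-1}.
\]
Let $P(y_1\ldots y_k\mid n,k,b)$ be the total volume of the admissible boxes belonging to $(y_1,\ldots,y_k)$, divided by $V$. This function is lower semicomputable and has sum at most $1$. The tuple $(x_1,\ldots,x_k)$ has an admissible box of volume $\prod_iw(x_i)$. By (P1) and (P2),
\[
C(x_1\ldots x_k)\leq\sum_iC(x_i)+\log V+O(\log n+\log k).
\]
Since $\log k\leq k-1$, the term $O(\log k)$ is absorbed by the choice of $c_3$.~\qed
\end{proof}

For the lower bound we apply the deletion method~\cite{alo-spe} to the padded strings of Lemma~\ref{l:J}.

\begin{theorem}\label{t:klower}
There is a constant $c_4\geq1$ such that the following holds for sufficiently large $n$. Let $k\geq2$, $1\leq t\leq2^{n/4-2}$ and $v=c_4t/Z_n$. If $\alpha\in\nat$ satisfies
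\[
2^\alpha\geq\frac n{Z_n}\max\{v,v^{k-1}\},
\]
then $M_k(n,\alpha)\geq t$.
\end{theorem}
\begin{proof}
Let $Z'=2^{-c_1}m$. By Theorem~\ref{t:weight}, $Z\leq\kappa Z'$ for a constant $\kappa\geq1$. Take $c_4=64\kappa^2$ and put $v_0=8t/Z'$. Then $v\geq8\kappa v_0$, so the hypothesis implies
\begin{equation}\label{e:hyp}
2^\alpha\geq\frac{8n}{Z'}\max\{v_0,v_0^{k-1}\}.
\end{equation}

Draw $2t$ strings independently, each by choosing $j$ uniformly in $J$ and then $x$ uniformly in $X_j$. A string $x\in X_j$ is drawn with probability $2^{-j}/m$. This is at most $w(x)/Z'$ by Lemma~\ref{l:J}, and at most $2^{-n/4}$ because $j>n/4$. So the expected number of pairs of draws giving the same string is at most $2t^22^{-n/4}\leq t/2$.

For $2\leq r\leq k$, call an ordered sequence of $r$ different draws \emph{bad} if their outcomes $y_1,\ldots,y_r$ satisfy $C(y_1\ldots y_r)<\sum_iC(y_i)-\alpha$. For such outcomes $\prod_iw(y_i)\leq2^{-\alpha}w(y_1\ldots y_r)$. Hence a fixed sequence is bad with probability at most $2^{-\alpha}Z_{rn}/(Z')^r$. Since $Z_{rn}\leq rn+1\leq2^rn$, the expected number of bad sequences is at most
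\[
2^{-\alpha}n\sum_{r=2}^k\Big(\frac{4t}{Z'}\Big)^r
=2^{-\alpha}n\sum_{r=2}^k2^{-r}v_0^r
\leq2^{-\alpha}\,\frac n2\,v_0\max\{v_0,v_0^{k-1}\}\leq\frac t2,
\]
where the last step uses~(\ref{e:hyp}).

So for some outcome there are at most $t$ equal pairs and bad sequences in total. Delete one draw from each. At least $t$ distinct strings remain, and they form a $k$-wise $\alpha$-independent set.~\qed
\end{proof}

\begin{corollary}\label{c:kwise}
For sufficiently large $n$ the following hold.
\begin{itemize}
\item[(a)] Let $k\geq2$, $\alpha\geq2\log n$ and $R=2^{d(n)+\alpha/(k-1)}$. If $k\leq R\leq2^{n/4}$, then
\[
\Omega(R\,n^{-2/(k-1)})\leq M_k(n,\alpha)\leq O(R\,n^{c_3/(k-1)}).
\]
If also $k\geq\log n$, then $M_k(n,\alpha)=\Theta(R)$.
\item[(b)] If $n$ is a power of two, there is a set of $\Omega(n)$ strings of length $n$ in which every tuple of distinct members is mutually $0$-independent.
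\item[(c)] If $2\log n\leq\alpha\leq2^{n/4}$, the largest mutually $\alpha$-independent tuple of distinct $n$-bit strings has size $\Theta(Z_n+\alpha/\log(2+\alpha/Z_n))$. This order is attained by a tuple all of whose subtuples are mutually $\alpha$-independent.
\end{itemize}
\end{corollary}
\begin{proof}
(a) A set with fewer than $k$ members has size below $R$. A $k$-wise $\alpha$-independent set with $t\geq k$ members has $t\leq c_3Z2^{(\alpha+c_3\log n)/(k-1)}$, by Theorem~\ref{t:kupper}. In the other direction, $n/Z\leq n^2$, so Theorem~\ref{t:klower} applies to every positive integer
\[
t\leq\min\big\{2^{n/4-2},\;c_4^{-1}Z\,2^{(\alpha-2\log n)/(k-1)}\big\}.
\]
Rounding down costs at most a factor $2$, because $M_k(n,\alpha)\geq1$. Now use $Z=\Theta(2^{d(n)})$.

(b) Apply Theorem~\ref{t:klower} with $\alpha=0$ and $k=t=\lfloor Z^2/(2c_4n)\rfloor=\Theta(n)$. Here $v\leq Z/(2n)\leq1$, so the hypothesis holds.

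(c) Take $k=t$ in both theorems. By Theorem~\ref{t:kupper}, a mutually $\alpha$-independent tuple of $t\geq2$ distinct strings has $t\log(t/(c_3Z))\leq(2+c_3)\alpha$. Since $\log(n/Z)\leq2\alpha/3$, Theorem~\ref{t:klower} applies whenever $t\log(c_4t/Z)\leq\alpha/3$ and $2\leq t\leq2^{n/4-2}$. For any positive constants $c$ and $c'$, the largest real solution of $t\log(ct/Z)\leq c'\alpha$ is $\Theta(Z+\alpha/\log(2+\alpha/Z))$. This quantity tends to infinity and is $O(2^{n/4})$, so the restrictions on $t$ cost only a constant factor.~\qed
\end{proof}

\section{Final remarks}

The bound $\poly(n)2^\alpha$ for mutually $\alpha$-independent tuples can be lowered to $(1+o(1))F_n(\alpha+\log n)$. For no large $n$ and no $\alpha$ can it be lowered by more than a further constant factor. This answers the question in~\cite{zim}.

Two finer points remain open. When $Z_n=\Theta(\log n)$ and $\alpha=O(\log n)$, we have shown that $M(n,\alpha)=\Theta(\log n)$ but have not found the leading constant. The obstacle is that the strings used in Theorem~\ref{t:hide} are only known to carry a constant fraction of the weight. Also, for $k=o(\log n)$, our bounds for $M_k(n,\alpha)$ differ by a factor $n^{O(1/k)}$.

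\appendix
\section{Proof of Lemma~\ref{l:F}}

For $s>0$ write $f_a(s)=(a+2^sZ\log e)/s$. The function $2^s/s$ decreases on $(0,\log e]$ and increases afterwards, and its minimum is $e/\log e$. So $f_a$ decreases on $(0,\log e]$. Since $\mu\geq2$, the value $F(a)$ is the minimum of $f_a$ over all of $(0,\mu]$, and it is attained at some $s\geq\log e$.

(a) $G(t)\leq a$ means that $ts\leq a+2^sZ\log e$ for all $s\leq\mu$. For $s\leq0$ this always holds. For $0<s\leq\mu$ it says that $t\leq f_a(s)$. This proves the equivalence, and $G(F(a))=a$ follows because $G$ is continuous.

(b) $F(0)=f_0(\log e)=eZ$. Clearly $F$ is nondecreasing. If $s\geq\log e$ minimizes $f_a$, then $F(a+b)\leq f_a(s)+b/s\leq F(a)+b\ln2$.

(c) Let $\rho=2+a/Z$ and $\sigma=\min\{\mu,\log\rho\}$, so that $\sigma\geq1$. If $s\leq2\sigma$, then $f_a(s)\geq a/(2\sigma)$. If $2\sigma<s\leq\mu$, then $\sigma=\log\rho$, and the inequality $2^{s/2}\log e\geq s$ gives $f_a(s)\geq2^{s/2}Z\geq\rho Z\geq a$. Together with $F(a)\geq eZ$, this proves the lower bound. For the upper bound take $s=\max\{1,\sigma/2\}$. Since $\sqrt\rho=O(\rho/\log\rho)$,
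\[
F(a)\leq\frac{2a}\sigma+3Z\sqrt\rho=O\Big(\frac a\sigma+\frac{2Z+a}{\log\rho}\Big)=O\Big(Z+\frac a\sigma\Big).
\]

(d) Now let $\sigma=\min\{\mu,\log a\}$, which tends to infinity with $n$. Fix $\varepsilon\in(0,1)$. If $s\leq(1+\varepsilon)\sigma$, then $f_a(s)\geq a/((1+\varepsilon)\sigma)$. If $(1+\varepsilon)\sigma<s\leq\mu$, then $\sigma=\log a$, and since $Z=\Omega(1)$,
\[
f_a(s)\geq\frac{Za^{1+\varepsilon}}{(1+\varepsilon)\log a}\geq a
\]
for large $n$. Hence $F(a)\geq a/((1+\varepsilon)\sigma)$ for large $n$.

If $Z\leq\log\log n$, take $s=(1-\varepsilon)\sigma$. Then $2^sZ\leq a^{1-\varepsilon}\log a=o(a)$, so $F(a)\leq(1+o(1))\,a/((1-\varepsilon)\sigma)$. As $\varepsilon$ is arbitrary, both assertions follow.~\qed

\end{document}
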